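# A Computational Barrier to Benign Overfitting in Single-Head Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magen et al. proved that one softmax attention head can fit $n$ noisy labels and still predict almost optimally, if the dimension $d$ is at least of order $n^2\log n$ and the number of tokens $T$ is constant. We ask how much of this survives when $d$ is proportional to $n$, and find that the answer depends on computation. Let $\eta$ be the label-flipping rate and $\kappa=d/(\eta n)$. For long contexts, the best interpolating head has clean test error $(\log T)^{-\Theta(\kappa)}$. Benign interpolators therefore exist whenever $T\to\infty$, even with fewer parameters than flipped labels. In contrast, every stable learning rule that interpolates has clean test error at least $(2+\kappa)^{-O(1+\kappa)}$, however long the context is. Stable rules include polynomials of degree $o(n/\log T)$. For $d\ge 2n$, uniform attention matches this bound up to a logarithm in the exponent. In that regime learning is easy and interpolating is easy, and doing both is possible, but no stable rule does both.

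## 1 Introduction

A model overfits *benignly* if it fits noisy training labels exactly while its test error approaches the noise rate [BLLT20]. Magen, Shang, Xu, Frei, Hu and Vardi [MSX+24] established this for a single attention head on inputs with one signal token and $T-1$ Gaussian noise tokens. Their max-margin head attends to the signal on correctly labelled examples and to noise on mislabelled ones. They assume $d\gtrsim n^2\log n$ and constant $T$. Their experiments look benign already at $d=2n$, and they suggest that their dimension assumption is loose.

Two things could stop such a result from extending to $d=O(n)$. There might be no benign interpolator, or there might be one that algorithms cannot find. We show that the first happens for bounded $T$, and the second, for stable algorithms, when $T\to\infty$. With $\kappa=d/(\eta n)$, our results are as follows.

- In Theorem 3 (Section 3) we construct interpolators with clean test error $(\log T)^{-\Omega(\kappa)}$, for every $\kappa>0$, every $\eta<1/2$ and every signal strength. The exponent is optimal up to a constant factor.
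- In Proposition 4 (Section 3) we show that for constant $T$, no interpolator beats the exponent $d/(\eta n)$ that appears in [MSX+24].
- In Theorem 8 (Section 4), our main result, we bound the error of every stable interpolating rule from below by a constant independent of $T$. Only the direction of the attention vector has to be stable. Its norm and the linear head may be chosen by exhaustive search.
- In Proposition 9 (Section 4) we show that this bound is nearly attained when $d\ge2n$.

Section 2 fixes the setting, Section 5 explains the arguments, and the appendix contains the proofs.

### Related Work

**Benign overfitting in attention.** The closest work is [MSX+24]. Its negative result concerns the max-margin rule at small signal strength. Jiang et al. [JHZ+24] analyze a two-layer Transformer without label noise. Sakamoto and Sato [SS25] treat label noise with a fixed linear head, and Zhang et al. [ZDF+26] treat adversarial training. Barnfield, Cui and Lu [BCL25] study test error and capacity in proportional dimension, with the query frozen after two gradient steps. All of these works analyze particular training procedures.

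**Lower bounds.** Wen, Teng and Zhang [WTZ23] show that linear interpolation of noisy Gaussian mixtures has constant excess error when $d/n$ is constant. Proposition 4 is an analogue for attention, and Theorem 3 shows that the analogy fails for long contexts. Bubeck, Price and Razenshteyn [BPR18] gave a computational separation between learning and robust learning. We know of no earlier one in which learning and interpolation are each easy and benign interpolation is possible but hard.

**Hardness of random search problems.** Our obstruction is a form of the overlap gap property of Gamarnik and Sudan [GS17], which was applied to low-degree polynomials in [GJW24]. Huang and Sellke [HS25b] introduced a branching version for Lipschitz algorithms. Sellke [Sel25] extended the resulting threshold to constant degree for pure spherical spin glasses. Montanari and Zhou [MZ24] and Huang, Sellke and Sun [HSS26] study which projections of proportionally many Gaussian points can be found efficiently, with hardness for Lipschitz algorithms in the latter. Our bound is less precise than these thresholds. However, it is uniform in $T$, and hence in the number of points per dimension, and it covers nearly linear degree.

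## 2 Preliminaries

**Notations.** The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\varphi$ and $\bar\Phi$ for the standard normal density and upper tail. "W.h.p." means with probability tending to one as $n\to\infty$. We set $L=T-1$ and $D=d-2$.

### 2.1 Data Generation Setting

We use the distribution of [MSX+24].

**Definition 1.** Fix orthogonal $\mu_1,\mu_2\in\mathbb R^d$ of norm $\rho>0$, and identify their orthogonal complement with $\mathbb R^D$. An example is drawn as follows.

1. The clean label $\tilde y$ is uniform on $\{\pm1\}$. The example has class $k=1$ if $\tilde y=1$, and class $k=2$ otherwise.
2. One uniformly chosen row of $X\in\mathbb R^{T\times d}$ is $\mu_k$. The other rows $\xi_1,\dots,\xi_L$ are i.i.d. $N(0,I_D)$ and form the *noise matrix* $\Xi$.
3. The observed label $y$ is $-\tilde y$ with probability $\eta$, and $\tilde y$ otherwise.

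The training set $S$ consists of $n$ independent examples. Let $\mathcal N$ index those with flipped labels, and let $\mathcal N_k$ be the part of $\mathcal N$ in class $k$.

### 2.2 Single-Head Attention Model

With $\mathbb S$ the softmax, the model is
$$f(X;v,p)=v^\top X^\top\mathbb S(Xp),\qquad v,p\in\mathbb R^d .$$
We write $q\in\mathbb R^D$ for the component of $p$ orthogonal to the signals. The pair $(v,p)$ *interpolates* if $y_if(X_i;v,p)>0$ for all $i$. Its *clean test error* is
$$\operatorname{err}(v,p)=\mathbb P\big(\tilde yf(X;v,p)\le0\big).$$
Apart from ties, the test error on noisy labels is $\eta+(1-2\eta)\operatorname{err}$. Benign overfitting thus means interpolation with $\operatorname{err}\to0$.

## 3 Benign Overfitting of the Best Interpolator

We first ignore computation. We work in the following regime.

**Assumption 2.** The numbers $\eta\in(0,1/2)$ and $\kappa>0$ are fixed, and $n\to\infty$.

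1. Dimension: $d/(\eta n)\to\kappa$.
2. Number of tokens: $2\le T\le\exp(n^{1/10})$.
3. Signal strength: $\rho>0$ is arbitrary.

In Item 1, $\kappa$ is the number of dimensions per flipped label. Item 2 covers both constant and polynomial context lengths. Item 3 is possible because we put no bound on the parameter norms.

**Theorem 3.** Under Assumption 2 there is $T_0=T_0(\kappa,\eta)$ such that for $T\ge T_0$, w.h.p.:

- Some interpolator has $\operatorname{err}\le(\log T)^{-\kappa/60}$.
- That interpolator puts attention at least $1-1/n$ on the signal token of each clean example, and on a single noise token of each flipped example.
- Every interpolator has $\operatorname{err}\ge(\log T)^{-C\kappa}$.

The second item is the token-selection mechanism of [MSX+24]. It persists even when $\kappa<1/2$, where the model has fewer parameters than flipped labels. A long context is necessary for this.

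**Proposition 4.** Fix $\eta\in(0,1/2)$, and let $d\ge4$ and $T\ge2$ depend on $n$ arbitrarily. W.h.p., every interpolator has
$$\operatorname{err}\ge\exp\big(-C(T+d/(\eta n))\big).$$

**Remark 5.** Under Assumption 2, benign interpolators therefore exist if and only if $T\to\infty$. The min-norm bound in [MSX+24, Section 4] contains the term $\exp(-\Theta((1/\rho^2+\eta n/d)^{-1}))$. For constant $T$ and $\rho^2\ge d/(\eta n)$, Proposition 4 shows that no interpolator improves on the order of this exponent.

## 4 No Benign Overfitting with Stable Learning Rules

We now ask whether the interpolators of Theorem 3 can be found. A *learning rule* is a measurable map from $S$ and an independent random seed to $(v,p)$. It may be told $\mu_1$, $\mu_2$ and $\mathcal N$. Let $S^{(i)}$ be $S$ with the noise matrix of example $i$ redrawn. The seed is kept the same.

**Definition 6.** A rule is *stable* if there is a statistic $Q(S)\in\mathbb R^D$, which may depend on the seed, such that:

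1. Whenever $\|q\|>1$, we have $\|Q\|\ge1$ and $q$ is a positive multiple of $Q$.
2. The sensitivity $\operatorname{sens}:=\frac1n\sum_i\mathbb E\|Q(S)-Q(S^{(i)})\|$ is $o(1/\sqrt{\log T})$.

Roughly, redrawing one example out of $n$ should turn the attention vector by an angle $o(1/\sqrt{\log T})$. Nothing is required of $v$, of $\|q\|$, or of the signal part of $p$.

**Proposition 7.** Under Assumption 2, the following rules are stable.

- Any rule satisfying Item 1 with $\mathbb E\|Q\|^2=O(1)$, where $Q$ is a polynomial of degree $o(n/\log T)$ in the noise tokens. Its coefficients may depend on everything else.
- Any rule satisfying Item 1 where $\sqrt D\,Q$ is $o(\sqrt{n/\log T})$-Lipschitz in the noise tokens.
- Any fixed number of gradient descent steps on the average logistic loss from zero, if $T$, $\rho$ and the step size are at most $n^{o(1)}$. With two steps, this is the algorithm of [MSX+24, Section 3].

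We can now state our main result.

**Theorem 8.** There is an absolute constant $C$ with the following property. Suppose that Assumption 2 holds, let $\epsilon_\kappa=(2+\kappa)^{-C(1+\kappa)}$, and let $(v,p)$ be the output of a stable rule.

- If $T\ge1/\epsilon_\kappa$, then
$$\mathbb P\big((v,p)\text{ interpolates and }\operatorname{err}(v,p)\le\epsilon_\kappa\big)\to0 .$$
- For arbitrary $T$, the same holds with $\epsilon_\kappa$ replaced by a smaller positive constant depending only on $\kappa$.

The exponent in the first item is optimal up to its logarithmic factor.

**Proposition 9.** Suppose that Assumption 2 holds and $\kappa\eta\ge2$. A stable polynomial-time rule with $p=0$ w.h.p. interpolates and has $\operatorname{err}\le e^{-c\kappa}$.

**Remark 10.** Take $d=2n$ and $T=n$. The pair $p=0$, $v=\mu_1-\mu_2$ has clean error zero, and Proposition 9 interpolates by solving a linear system. By Theorem 3, some head interpolates with clean error tending to zero. By Theorem 8, no stable rule finds one. As usual for such barriers, this is evidence of hardness and does not cover every polynomial-time algorithm.

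## 5 Proof ideas

### 5.1 Proof ideas for Section 3

Turning the attention vector by an angle somewhat larger than $1/\sqrt{\log T}$ changes which noise token scores highest. There are thus $(\log T)^{\Theta(d)}$ essentially different attention patterns. A pattern that overrides the signal with probability $\epsilon$ fits all flipped labels with probability $\epsilon^{\Theta(\eta n)}$. Balancing these quantities gives Theorem 3.

The proof is a second moment calculation. We symmetrize the constraints, as in [AM06], and boost the success probability by concentration, as in [Fri90]. Reserved coordinates repair the remaining violations.

### 5.2 Proof ideas for Section 4

Redraw the flipped examples one at a time. A successful stable rule then traces a path of good attention directions with small steps. We show that no such path exists.

Specifying one direction to the required accuracy takes about $d\log\log T$ bits. Its being good is an event of probability $\epsilon^{\Omega(\eta n)}$, so single good directions can exist. A path, however, contains a Cantor-like set: keep its two ends, discard the middle, and recurse. If this set has $k$ points, a binary tree describes it with about $dk$ bits, with no dependence on $T$. Its points are also far enough apart to behave independently, so all are good with probability $\epsilon^{\Omega(\eta nk)}$. A union bound now succeeds for a constant $\epsilon$.

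The temperature and the head may vary arbitrarily along the path. We handle this by reducing every head to a sum of a test function over tokens, and by stopping the recursion at a depth set by the local temperature.

The binary trees come from renormalization arguments in percolation [RS13, Rát15]. The correlation inequality along a reversible chain is due to Huang and Sellke [HS25a]. We obtain uniformity over parameters by PAC-Bayesian smoothing [Cat07].

## 6 Conclusion

In proportional dimension, a long context lets one attention head overfit benignly, but stable rules cannot take advantage of it. The gap grows slowly with $T$ and our constants are large, so the result is asymptotic. It remains open whether the logarithm in Theorem 8 can be removed, and whether deeper attention has a similar barrier.

## A Appendix

We freely use standard Gaussian and chi-square tail bounds, and the standard bounds on extreme singular values of Gaussian matrices. A ball of radius $r$ in $\mathbb R^D$ has an $s$-net of size at most $(1+2r/s)^D$. Since $x\le\varphi(x)/\bar\Phi(x)\le x+1/x$ for $x>0$,
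$$e^{-2\tau s}\le\bar\Phi(\tau+s)/\bar\Phi(\tau)\le e^{-\tau s}\qquad(\tau\ge2,\ 0\le s\le\tau/2).\tag{1}$$

### A.1 Proofs for Section 3

#### A.1.1 Proof of the first two items of Theorem 3

Condition on the labels and flips. W.h.p. $|\mathcal N|\le2\eta n$. Let $\epsilon=(\log T)^{-\kappa/60}$ and define $\tau$ by $L\bar\Phi(\tau)=\epsilon$. For $T\ge T_0$ we have $\epsilon\le1/4$ and $\log T\le\tau^2\le3\log T$.

Take three disjoint blocks of $D_0=\lfloor D/3\rfloor$ noise coordinates. For a unit vector $u\in\mathbb R^{D_0}$, a noise token has two *scores* $x$ and $\omega$: the inner products of $u$ with its first and second blocks. A token of example $i$ has one of four types:

- *quiet* if $|x|\le\tau$;
- *up* if $x\ge\tau+4/\tau$ and $y_i\omega\ge1$;
- *down* if $x\le-\tau-4/\tau$ and $y_i\omega\le-1$;
- *other* in the remaining cases.

For a clean example, let $E_i(u)$ be the event that all its noise tokens are quiet. For a flipped example, let it be the event that one is up, one is down and the rest are quiet. Then $P_i:=\mathbb P(E_i(u))$ is at least $1/2$ for clean examples. By (1) it is at least $c\epsilon^2$ for flipped ones. Call $u$ *perfect* if all $E_i(u)$ hold.

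**Step 1: pair correlations.** For $r=\langle u,u'\rangle$, put $\psi_i(r)=\mathbb P(E_i(u)\cap E_i(u'))/P_i^2$. The event $E_i$ is invariant under negating all scores. The Hermite expansion of its indicator therefore gives
$$\psi_i(r)=1+\sum_{j\ge1}c_{ij}r^{2j},\qquad c_{ij}\ge0.$$

Let $r_0=1-1/\tau$. At correlation $r_0$, a token is non-quiet for both $u$ and $u'$ with probability at most
$$4\bar\Phi\big(\tau\sqrt{2/(1+r_0)}\big)\le4\bar\Phi(\tau+1/4)\le4e^{-\tau/4}/L .$$
The same bound holds at correlation $0$. The two laws of the pair of types have equal marginals, so their total variation distance is at most $Ce^{-\tau/4}/L$. Summing over tokens gives
$$\psi_i(r_0)-1\le\delta_T:=Ce^{-\tau/4}\epsilon^{-4},$$
and $\delta_T\to0$ as $T\to\infty$. Hence for $|r|\le r_0$ and $T\ge T_0$,
$$\prod_i\psi_i(r)\le\exp(2n\delta_Tr^2)\le\exp(D_0r^2/4).$$

**Step 2: second moment.** Let $Z$ be the normalized surface measure of the set of perfect $u$. Then $\mathbb EZ^2/(\mathbb EZ)^2=\mathbb E\prod_i\psi_i(r)$, where $r$ is the inner product of two independent uniform unit vectors.

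The even moments of $\sqrt{D_0}\,r$ are at most those of a standard normal. So the range $|r|\le r_0$ contributes at most $\sqrt2$. On the remaining range use $\psi_i\le1/P_i$ and
$$\mathbb P(|r|>r_0)\le(1-r_0^2)^{(D_0-1)/2}\le(2/\tau)^{(D_0-1)/2}.$$
The logarithm of this contribution is at most
$$Cn+\frac{\kappa\eta n}{15}\log\log T-(1-o(1))\frac{\kappa\eta n}{12}(\log\log T-2),$$
which is negative for $T\ge T_0$. Thus a perfect $u$ exists with probability at least $1/3$.

**Step 3: repair.** By Gaussian isoperimetry, w.h.p. the first two blocks of the data lie within Euclidean distance $n^{1/4}$ of a configuration that has a perfect $u$. Condition on these blocks and fix such a $u$. Its actual score arrays $x,\omega\in\mathbb R^{nL}$ satisfy all $E_i$ after adding vectors $\delta,\delta'$ of norm at most $n^{1/4}$.

Let $G\in\mathbb R^{nL\times D_0}$, with rows $g_j$, be the third block. It is independent of $\delta$. Put $h=G^\top\delta/D_0$. Then
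$$(Gh-\delta)_j=\delta_j\Big(\frac{\|g_j\|^2}{D_0}-1\Big)+\frac1{D_0}\Big\langle g_j,\sum_{l\ne j}\delta_lg_l\Big\rangle .$$
By a union bound, w.h.p. $\|Gh-\delta\|_\infty=O\big(n^{1/4}\sqrt{\log(nT)/n}\big)\le1/\tau$. Also $\|h\|^2=O(n^{-1/2})\le1/\tau^2$. The same holds for $h'=G^\top\delta'/D_0$.

**Step 4: the head.** Set $q=\beta(u,0,h)$ and $\langle p,\mu_1\rangle=\langle p,\mu_2\rangle=\beta(\tau+2/\tau)$. Let $v=(\mu_1-\mu_2)/\rho^2+(0,u,h')$.

The token designated as up in a flipped example has logit at least $\beta(\tau+3/\tau)$, and $y_i\langle v,\xi\rangle\ge1-1/\tau$. Every other training noise token has logit at most $\beta(\tau+1/\tau)$. So for large $\beta$ the head interpolates and attends as claimed. Finally,
$$\limsup_{\beta\to\infty}\operatorname{err}\le L\bar\Phi\Big(\frac{\tau+2/\tau}{\sqrt{1+\|h\|^2}}\Big)<\epsilon .\qquad\square$$

The last item of Theorem 3 is proved in Section A.2.4.

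#### A.1.2 Proof of Proposition 4

A *triple* $(u,\beta,w)$ consists of a unit vector $u\in\mathbb R^D$, a number $\beta\ge0$ and a nonzero $w\in\mathbb R^D$ with $\langle w,u\rangle\ge0$. It defines
$$F(\Xi)=\sum_{t=1}^Le^{\beta\langle u,\xi_t\rangle}\langle w,\xi_t\rangle .$$
Write $w=w_1u+w_2u^\perp$, where $u^\perp\perp u$ is a unit vector and $w_1,w_2\ge0$. For a token $\xi$, put $x=\langle u,\xi\rangle$, $x^\perp=\langle u^\perp,\xi\rangle$ and $\omega=\langle w,\xi\rangle$.

**Lemma 11.** Suppose $\mathcal N_1,\mathcal N_2$ are nonempty and $(v,p)$ interpolates with $\operatorname{err}<1/2$. Then there are a triple with $q=\beta u$, a class $k$ and $b\in\mathbb R$ such that $\mathbb P(F\ge b)\le2\operatorname{err}$ and $F(\Xi_i)\ge b$ for all $i\in\mathcal N_k$.

*Proof.* Write $q=\beta u$. Choose the clean label $\tilde y$, with class $k$, so that the noise component $w$ of $-\tilde yv$ satisfies $\langle w,u\rangle\ge0$. On class $k$, the inequality $\tilde yf\le0$ is equivalent to $F\ge b$, where $b=\tilde ye^{\langle p,\mu_k\rangle}\langle v,\mu_k\rangle$. Both claims follow. If $w$ were zero, then $F$ would be constant and $\mathbb P(F\ge b)=1$, which is excluded. $\square$

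W.h.p., for both $k$ we have $|\mathcal N_k|\ge\eta n/3$, and the stacked noise matrices of $\mathcal N_k$ have squared operator norm at most $C(|\mathcal N_k|L+D)$. Apply Lemma 11 to any interpolator with $\operatorname{err}<1/2$. Some example in $\mathcal N_k$ then has
$$\sum_t\big(x_t^2+(x_t^\perp)^2\big)\le C\big(L+D/(\eta n)\big).$$
Any fresh noise matrix whose corresponding $2L$ coordinates exceed the numbers $|x_t|,|x_t^\perp|$ has $F\ge b$. Since $\bar\Phi(s)\ge ce^{-s^2}$, this happens with probability at least $\exp(-C(L+D/(\eta n)))$. This proves Proposition 4. $\square$

### A.2 Proofs for Section 4

Let $A\ge1$ be an absolute constant, fixed in Lemma 16. The constants in Lemmas 14 and 15 do not depend on it. Let $K$ be at least a large absolute constant, and put
$$H=AK,\qquad R=10^6H .$$
In Sections A.2.1–A.2.3 we assume Assumption 2, that $\log L\ge1000H$, and that $n$ is large. Define $\tau$ anew by $L\bar\Phi(\tau)=e^{-4H}$. Since $e^{-\tau^2}\le\bar\Phi(\tau)\le e^{-\tau^2/2}$,
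$$1000H\le\tau^2\le3\log T,\qquad L\ge e^{0.49\tau^2}.\tag{2}$$
A *pool* is a sequence $\Xi_1,\dots,\Xi_M$ of independent noise matrices, with $M=\Theta(n)$.

**Definition 12.** A triple is *exceptional* for the pool if, for some $b$, we have $\mathbb P(F\ge b)\le e^{-C_1AH}$ while $F(\Xi_i)\ge b$ for at least $M/100$ indices $i$. Here $C_1$ is the constant of Lemma 14.

**Proposition 13.** For a large absolute constant $C$, the following hold.

(a) Fix $\bar\beta\in[0,\infty]$ and let $K\ge C\big(1+\frac DM\log(2+\min\{\bar\beta,\log T\})\big)$. With probability at least $1-e^{-M}$, no triple with $\beta\le\bar\beta$ is exceptional.

(b) Fix a unit vector $u_*$ and let $K\ge C(1+\frac DM)\log(2+\frac DM)$. With probability at least $1-e^{-M}$, there is no finite sequence of exceptional triples whose directions $u_0,\dots,u_N$ satisfy
$$\|u_{j+1}-u_j\|\le1/\sqrt{\log T}\ \text{ for all }j,\qquad\|u_0-u_*\|\le\|u_0-u_N\| .$$

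#### A.2.1 From heads to tests

Fix a triple. Put $\nu=\beta$ if $\beta\le2\tau$, and $\nu=\tau/4$ otherwise. Rescale $w$ and $b$ so that $\|w\|+\nu w_1=1$. Then
$$x\ge(1+\nu)/4\ \text{ and }\ x^\perp\ge1\quad\Longrightarrow\quad\omega\ge1/4.\tag{3}$$
Let $\bar\nu=\max\{\sqrt{\nu^2+5},\tau/5\}$ and $\Lambda=\lceil\tau\bar\nu\rceil$. Then $\bar\nu\le3\tau$ and
$$\tau\bar\nu\le\Lambda\le\tau\max\{\nu,\tau/5\}+14.\tag{4}$$
For every $q'$ with $\|q'\|\le\bar\nu$,
$$L\,\mathbb E\min\{1,e^{8(\langle q',\xi\rangle-\Lambda)}\}\le Ce^{-4H}.\tag{5}$$
Indeed, $8\bar\nu\ge1.6\tau$, so the expectation is at most
$$\bar\Phi(\tau)+\int_0^\tau e^{-1.6\tau s}\varphi(\tau-s)\,ds+e^{-1.6\tau^2}\le C\bar\Phi(\tau).$$

The triple has two *peak tests*, with base points $q^\circ=\nu u\pm w$ and function
$$\phi(\xi;q',w')=4H\min\{1,e^{8(\langle q',\xi\rangle-\Lambda)}\}.$$
If $\beta\le2\tau$, it also has a *bulk test*, with base point $q^\circ=\nu u$ and function
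$$\phi(\xi;q',w')=\lambda\langle w',\xi\rangle\min\{1,e^{\langle q',\xi\rangle-\Lambda-\|\xi\|^2/(2D)}\}.$$
Here $\lambda$ is the largest of $1,\frac12,\frac14,\dots$ with $\lambda^2V\le K$, where
$$g=\min\{1,e^{\beta x-\Lambda}\},\qquad V=L\,\mathbb Eg^2.$$

We evaluate tests at $q'=q^\circ+\zeta$ and $w'=w+\zeta'$, with $\zeta,\zeta'$ independent $N(0,I_D/D)$. Let $\bar\phi(\xi)$ be the average of $\phi$ over $\zeta,\zeta'$. The perturbation is *regular* if both vectors have squared norm in $[1/2,2]$ and inner product with $q^\circ$ at most $1/4$ in absolute value. This fails with probability at most $e^{-\sqrt n}$. Since $\|q^\circ\|^2\le\nu^2+2$, a regular perturbation has
$$\|q^\circ\|^2\le\|q'\|^2\le\nu^2+5,\qquad\|q'-\nu u\|\le3.\tag{6}$$

A family of tokens is *short* if each has $\|\xi\|^2\le2D$. A test *fires* on $\Xi$ if $\Xi$ is short and $\sum_t(\bar\phi(\xi_t)-\mathbb E\bar\phi)\ge H$.

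**Lemma 14.** There is an absolute constant $C_1$ such that if $\mathbb P(F\ge b)\le e^{-C_1AH}$, then on every short $\Xi$ with $F(\Xi)\ge b$ some test fires.

*Proof.* Call a family *calm* if it is short and $\sum_te^{8(\nu x_t\pm\omega_t-\Lambda)}<1$ for both signs.

Suppose $\Xi$ is short but not calm. Since $\langle\zeta,\xi_t\rangle\ge0$ with probability at least $1/2$, one peak test has $\sum_t\bar\phi(\xi_t)\ge2H$. By (5) and (6), $L\,\mathbb E\bar\phi\le4H(Ce^{-4H}+Le^{-\sqrt n})\le H$. So that test fires, and it remains to treat calm $\Xi$.

Averaging the two signs and using $\cosh(8\omega)\ge\max\{1,|\omega|\}$, a calm family satisfies
$$\nu x_t<\Lambda\ \text{ for all }t,\qquad\sum_t|\omega_t|e^{8(\nu x_t-\Lambda)}<1.\tag{7}$$
By (5) and Markov's inequality, a family of at most $L$ fresh tokens is calm with probability at least $0.95$.

Call a token *high* if $x\ge\tau+H/\tau$ and $x^\perp\ge1$. Suppose $\nu\ge\tau/5$. By (3) and (4), a high token has $\omega\ge1/4$ and $\nu x-\Lambda\ge H/6$, so it lies in no calm family. Let $\mathcal E$ be any property of $L-1$ tokens that implies calmness and has probability at least $1/20$. The $L$ possible positions of the high token give disjoint events, so (1) yields
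$$\mathbb P(\text{one token is high and the others satisfy }\mathcal E)\ge cL\bar\Phi(\tau+H/\tau)\ge e^{-7H}.\tag{8}$$

**Case 1: $\beta>2\tau$.** Multiply $F$ and $b$ by $e^{-\beta\Lambda/\nu}$. The summands become $\omega_te^{(\beta/\nu)(\nu x_t-\Lambda)}$, with $\beta/\nu\ge8$. By (7), a calm family contributes less than $1$ in absolute value. A high token contributes more than $2$. If $C_1>7$, then (8) forces $b>1$. So no calm $\Xi$ has $F(\Xi)\ge b$.

**Case 2: $\beta\le2\tau$.** Multiply $F$ and $b$ by $e^{-\Lambda}$. The bulk test has $\bar\phi=\lambda Y$, where
$$Y=\omega\bar g,\qquad\bar g=\mathbb E_\zeta\min\{1,U\},\qquad U=e^{\beta x-\Lambda+\langle\zeta,\xi\rangle-\|\xi\|^2/(2D)}.$$
Since $\mathbb E_\zeta U=e^{\beta x-\Lambda}$, we have $\frac12e^{-\|\xi\|^2/(2D)}g\le\bar g\le g$ and
$$0\le e^{\beta x-\Lambda}-\bar g\le\mathbb E_\zeta U^8=e^{8(\beta x-\Lambda)+28\|\xi\|^2/D}.$$
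By (7), the contribution of a calm family to $F$ is within $e^{56}$ of $\sum_tY(\xi_t)$. It therefore suffices to prove
$$b\ge L\,\mathbb EY+H/\lambda+e^{56}.\tag{9}$$

*Moments of $Y$.* Let $\pi$ be the Gaussian law reweighted by $g^2$. By Lemma 17, $x$ has mode $x_*\in[\beta/2,2\beta]$ under $\pi$, and $\omega$ is $1$-sub-Gaussian with $|\mathbb E_\pi\omega|\le w_1(2\beta+1)\le2$. Hence $\mathbb E|Y|^j\le C\,\mathbb Eg^2$ for $j=2,3$.

Next, $\pi(x\ge(1+\beta)/4)\ge c$. For $\beta\ge13$ this follows from $\mathbb E_\pi(x-x_*)^2\le1$. For $\beta<13$ it holds because $g$ is nondecreasing in $x$. Under $\pi$, the coordinate $x^\perp$ is an independent standard normal, and $\mathbb E_\pi\|\xi\|^2\le2D$. By (3) and Markov's inequality, $Y\ge cg$ with $\pi$-probability at least $c$. Since $\mathbb P(Y\le0)=1/2$, we obtain
$$\operatorname{Var}Y\ge\tfrac12\mathbb E\max\{Y,0\}^2\ge c\,\mathbb Eg^2.$$

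*Blocks.* For $L'\le L$ fresh tokens, let $\sigma^2=L'\operatorname{Var}Y$. The Berry–Esseen error for $\sum_t(Y(\xi_t)-\mathbb EY)$ is at most $C/\sigma$. If $\sigma$ exceeds a large constant, this sum is at least $\sigma$ with probability at least $0.1$. Otherwise it is at least $-C$ with probability at least $3/4$, by Chebyshev's inequality. So with probability at least $1/20$,
$$\text{the }L'\text{ tokens are calm and contribute at least }L'\,\mathbb EY+c\sqrt{L'V/L}-C\text{ to }F.\tag{10}$$

Suppose $V\ge H^2$, so that $H/\lambda\le2\sqrt{AHV}$. Split the tokens into $B=\lceil C_2AH\rceil$ nearly equal blocks. With probability at least $20^{-B}$ all blocks satisfy (10), and then
$$F\ge L\,\mathbb EY+c\sqrt{BV}-CB.$$
Note that $B/V\le2C_2/K$. For a large absolute $C_2$ and large $K$, the displayed bound exceeds the right side of (9). So (9) holds once $e^{-C_1AH}<20^{-B}$.

Suppose $V<H^2$, so that $H/\lambda\le2H^2$. Then $\beta\ge\tau/5$, since otherwise (2) and (4) would give $V\ge\frac L2e^{-2\Lambda}\ge\frac12e^{0.09\tau^2-28}>H^2$. Apply (8) with (10) as $\mathcal E$, and note $|\mathbb EY|\le1$. With probability at least $e^{-7H}$ we get $F\ge L\,\mathbb EY+\frac14e^{H/6}-C$. This again gives (9). $\square$

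#### A.2.2 Spread tests rarely fire together

For triples indexed by $a\in\{1,\dots,k\}$, put $\Delta_{aa'}=\max\{\nu_a,\nu_{a'}\}\|u_a-u_{a'}\|$. The family is *spread* if
$$\#\{a'\ne a:\Delta_{aa'}\le r\}\le20r/R\qquad\text{for all }a\text{ and }r>0.$$
Subfamilies of a spread family are spread.

**Lemma 15.** For each triple of a spread family, fix one test and a regular perturbation, giving a function $\phi_a$. For an absolute constant $C_3$,
$$L\log\mathbb E\exp\sum_a\big(\phi_a(\xi)-\mathbb E\phi_a\big)\le C_3Kk.$$

*Proof.* We apply Lemma 18 with $\alpha=4H$ and $g_a=\min\{1,e^{j(\langle q'_a,\xi\rangle-\Lambda_a)}\}$, where $j=8$ for a peak test and $j=1$ for a bulk test.

By Lemma 17, (4) and (6), the mean $z_a$ is within $1$ of $\vartheta_aq'_a$ for some $\vartheta_a\in[1/3,2j]$. So it is within $49$ of $\vartheta_a\nu_au_a$. For unit vectors $u,u'$ and $s\ge s'\ge0$ we have $\|su-s'u'\|\ge\frac s2\|u-u'\|$. Since $\Delta_{aa'}\ge R/20$,
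$$\|z_a-z_{a'}\|\ge\Delta_{aa'}/6-98\ge\Delta_{aa'}/12.$$
This gives the separation hypothesis of Lemma 18. It remains to bound each summand in its conclusion by $CK/L$.

For a peak test take $\alpha_a=4H$ and $\theta_a=0$. The summand is at most $(e^{4H}+16H^2)\mathbb Eg_a\le C/L$, by (5).

For a bulk test, regularity gives $\|w'_a\|\le3$ and $|\langle w'_a,q'_a\rangle|\le5$, so $|\langle w'_a,z_a\rangle|\le13$. Take $\alpha_a=13\lambda_a$ and $\theta_a=w'_a/13$. Using $e^\phi-1-\phi\le\phi^2e^{|\phi|}$ and Lemma 17, the summand is at most $C\lambda_a^2\mathbb Eg_a^2$. By (6), $\langle q'_a,\xi\rangle$ is distributed as $\beta_ax$ plus an independent centered normal of variance at most $5$. Since $\min\{1,ss'\}\le\min\{1,s\}\max\{1,s'\}$, we get $L\,\mathbb Eg_a^2\le CV_a$. Finally, $\lambda_a^2V_a\le K$. $\square$

A *sketch* of size $k$ lists, for each $a$:

- the kind of test (peak or bulk), the value $\Lambda_a$, and for a bulk test the value $\lambda_a$;
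- a set $I_a\subseteq\{1,\dots,M\}$ with $|I_a|\ge M/600$;
- a point $\hat q_a\in\mathbb R^D$.

The first two items have at most $e^M$ possibilities for each $a$. The sketch is *realized* if some spread family has tests with these data, such that $\|q_a^\circ-\hat q_a\|\le1$ and test $a$ fires on $\Xi_i$ for all $i\in I_a$.

**Lemma 16.** Let $A=600(C_3+4)$, $KM\ge D$ and $k\le\tau$. A fixed sketch of size $k$ is realized with probability at most $e^{-KMk}$.

*Proof.* For $\Theta=(q'_a,w'_a)_{a\le k}$, the sketch defines
$$\Psi(\Theta)=\sum_a\sum_{i\in I_a}\sum_t\big(\phi_a(\xi_{it};q'_a,w'_a)-\mathbb E\phi_a(\xi;q'_a,w'_a)\big).$$
Let $\mathcal T$ be the deterministic set of $\Theta$ with $\mathbb Ee^{\Psi(\Theta)}\le e^{C_3KMk}$. Let $P_0$ be the Gaussian law with mean $(\hat q_a,0)_a$ and covariance $I/D$. By Markov's inequality, except with probability $e^{-KMk}$,
$$\int e^{\Psi\mathbf 1_{\mathcal T}}\,dP_0\le e^{(C_3+1)KMk}.$$

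Suppose this holds and the sketch is realized. Let $P_1$ be the Gaussian law with mean $(q_a^\circ,w_a)_a$ and covariance $I/D$. Then $\mathrm{KL}(P_1\|P_0)\le Dk\le KMk$. The inequality $\int h\,dP_1\le\mathrm{KL}(P_1\|P_0)+\log\int e^h\,dP_0$ gives
$$\int_{\mathcal T}\Psi\,dP_1\le(C_3+2)KMk.$$

Apply Lemma 15 to the subfamily $\{a:i\in I_a\}$ for each $i$. By independence of the tokens, $\Theta\in\mathcal T$ whenever all perturbations are regular. So $P_1(\mathcal T^c)\le ke^{-\sqrt n}$. All tokens in $\Psi$ are short, so $\|\Psi\|_{L^2(P_1)}\le CkMLH\sqrt D$. By Cauchy–Schwarz, $\int_{\mathcal T^c}|\Psi|\,dP_1\le1$.

On the other hand, the tests fire, so $\int\Psi\,dP_1\ge HMk/600=(C_3+4)KMk$. This is a contradiction. $\square$

#### A.2.3 Proof of Proposition 13

The probability that at least $M/200$ pool matrices are not short is at most $2^M(Le^{-cD})^{M/200}\le e^{-2M}$. Exclude this event. By Lemma 14, each exceptional triple then has a test that fires on at least $M/600$ matrices.

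**Part (a).** Here $\|q^\circ\|\le1+\min\{\bar\beta,\log T\}$. Choose $\hat q$ from a fixed $1$-net of that ball. An exceptional triple then realizes one of at most $e^M(3+2\min\{\bar\beta,\log T\})^D$ fixed sketches of size one. Lemma 16 and a union bound finish the proof.

**Part (b).** Suppose that such a sequence exists. Its steps have length at most $2/\tau$.

*Building the tree.* Put $r_j=10^jR/(2\tau)$. An *$r$-arc* is a run of consecutive terms, read in either direction, that stays within $2r$ of its first term and ends at distance at least $r$ from it. For $j\ge1$, an $r_j$-arc contains two $r_{j-1}$-arcs: walk inward from each end until the distance from that end first reaches $r_{j-1}$. These two *children* are at distance at least $r_j-4r_{j-1}\ge r_j/2$ from each other.

Let $J\ge0$ be minimal with $\|u_0-u_N\|<r_{J+1}$. Then $10^J\le\tau$ and $\|u_0-u_*\|\le10r_J$. The root has scale $r_J$. It is an $r_J$-arc starting at $u_0$ if $J\ge1$, and the single term $u_0$ if $J=0$.

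A node of scale $r$ is a leaf if it contains a triple with $\nu r\le R$, and we select one such triple. Otherwise we split it into its two children. Since $\nu\le2\tau$, every node of scale $r_0$ is a leaf. We obtain a full binary tree with $k\le2^J\le\tau$ leaves and $2k-1$ nodes.

*The selected triples are spread.* A non-root leaf of scale $r$ has $\nu>R/(10r)$, because its parent was split. If leaves $a,a'$ lie $j,j'$ levels below their lowest common ancestor, it follows that
$$\Delta_{aa'}\ge10^{\max\{j,j'\}}R/20.$$
For fixed $a$, at most $l2^{l-1}\le10^l$ leaves $a'$ have $\max\{j,j'\}\le l$. This is the spread condition.

*Counting sketches.* For each node of scale $r$, record a point within $r$ of its first term. It can be taken from a fixed $r$-net of the ball of radius $30r$ around the parent's recorded point, or around $u_*$ for the root. This gives at most $61^D$ choices per node.

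If leaf $a$ has scale $r$ and recorded point $o_a$, then $\|u_a-o_a\|\le3r$. Hence $\|q_a^\circ-\lfloor\nu_a\rfloor o_a\|\le3R+2$. Given $\lfloor\nu_a\rfloor$, we can choose $\hat q_a$ from a fixed net of size $(6R+5)^D$.

There are at most $4^k$ tree shapes and $\tau$ values of $J$. So the sequence realizes a sketch from a fixed list, which has at most
$$\tau\,4^k\,61^{2kD}\big((2\tau+1)(6R+5)^De^M\big)^k\le\exp\big(Ck(M+D\log K)\big)$$
members of size $k$. By the hypothesis on $K$, this is at most $e^{(K-3)Mk}$. By Lemma 16, the total failure probability is at most $e^{-2M}+\sum_{k\ge1}e^{-3Mk}\le e^{-M}$. $\square$

#### A.2.4 Proofs of Theorem 8 and the last item of Theorem 3

Condition on the seed and on all the data except the noise matrices of the flipped examples. Call this information $\mathcal G$. W.h.p. it is *balanced*, meaning that $|\mathcal N_1|,|\mathcal N_2|\in[0.45\eta n,0.55\eta n]$. Assume this, and put $m=|\mathcal N|$.

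The $m$ flipped noise matrices form a pool. By Lemma 11, an interpolator with $\operatorname{err}\le\frac12e^{-C_1AH}$ yields an exceptional triple for this pool. Apply Proposition 13(a) with $\bar\beta=\infty$ and $K=C(1+\kappa\log\log T)$. The condition $\log L\ge1000H$ holds for $T\ge T_0$. This proves the last item of Theorem 3.

For Theorem 8, take $K=C(1+\kappa)\log(2+\kappa)$. Choose the constant in $\epsilon_\kappa$ so that $\epsilon_\kappa\le\min\{\frac12e^{-C_1AH},e^{-1001H}\}$. Proposition 13(a) with $\bar\beta=1$ rules out outputs with $\|q\|\le1$.

Say that a dataset *succeeds* if the output interpolates, has $\operatorname{err}\le\epsilon_\kappa$, and has $\|q\|>1$. In that case put $u(S)=q/\|q\|=Q/\|Q\|$. Let $P_{\mathcal G}$ be the conditional probability of success.

**A reversible chain.** Let $S_0=S$. Obtain $S_{j+1}$ from $S_j$ by redrawing the noise matrix of a uniformly random flipped example. This chain is stationary and reversible. Its transition operator is an average of orthogonal projections, so it is positive semidefinite. Hence, for any fixed integer $s\ge1$, both $S_0$ and $S_s$ succeed with probability at least $P_{\mathcal G}^2$.

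Call a pair of datasets *good* if both succeed and their directions are within $1/\sqrt{\log T}$. Let $\gamma$ be the conditional probability that $(S_0,S_s)$ is good. Normalization is $1$-Lipschitz outside the open unit ball, so Markov's inequality gives
$$\gamma\ge P_{\mathcal G}^2-s\sqrt{\log T}\;\mathbb E\big[\|Q(S_0)-Q(S_1)\|\,\big|\,\mathcal G\big].\tag{11}$$

**Good pairs are rare.** We claim that $\gamma\le0.9^s$ for large $n$. Let $N\in[4m,5m]$ be a multiple of $s$, and put $M=2N$. Let $W$ be the $s$-step transition kernel restricted to good pairs. It is self-adjoint and $M/s$ is even. By the spectral theorem and Jensen's inequality,
$$\mathbb P\big((S_{js},S_{(j+1)s})\text{ is good for all }0\le j<M/s\big)=\langle1,W^{M/s}1\rangle\ge\langle1,W1\rangle^{M/s}=\gamma^{M/s}.$$
By time reversal, with probability at least $\frac12\gamma^{M/s}$ all these pairs are good and also
$$\|u(S_N)-u(S_0)\|\le\|u(S_N)-u(S_{2N})\|.\tag{12}$$

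Now use the $M$ freshly drawn matrices as the pool. This pool is independent of $S_0$, and hence of $u_*=u(S_0)$.

Each class holds at most $0.55m$ flipped examples. If fewer than $m/10$ examples of some $\mathcal N_k$ have been redrawn by time $N$, then all of the first $N$ choices lie in one set of size at most $0.65m$. This has probability at most $2^m\,0.65^N\le0.88^M$.

Otherwise, from time $N$ on, each $\mathcal N_k$ holds at least $m/10\ge M/100$ distinct pool matrices. By Lemma 11, the successful datasets $S_N,S_{N+s},\dots,S_{2N}$ then give exceptional triples. With (12), these form a sequence forbidden by Proposition 13(b). Therefore
$$\tfrac12\gamma^{M/s}\le e^{-M}+0.88^M,$$
which proves the claim.

Average (11) over balanced $\mathcal G$ and use $m\ge0.9\eta n$. This gives
$$\mathbb P(\text{success})^2\le0.9^s+\frac{s\sqrt{\log T}}{0.9\eta}\operatorname{sens}+o(1).$$
Letting $n\to\infty$ and then $s\to\infty$ proves the first item of Theorem 8. For $T<1/\epsilon_\kappa$, Proposition 4 gives the second. $\square$

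#### A.2.5 Proofs of Propositions 7 and 9

**Polynomial and Lipschitz rules.** Let $\Sigma=\sum_i\mathbb E\|Q(S)-Q(S^{(i)})\|^2$, so that $\operatorname{sens}\le\sqrt{\Sigma/n}$. A Hermite monomial of degree at most $l$ involves at most $l$ noise matrices. So $\Sigma\le2l\,\mathbb E\|Q\|^2$ when $Q$ has degree $l$. If $\sqrt D\,Q$ is $B$-Lipschitz, the Gaussian Poincaré inequality gives $\Sigma\le2\mathbb E\|\nabla Q\|_F^2\le2B^2$. Both claims follow.

**Gradient descent.** Write $\theta=(v,p)\in\mathbb R^{d\times2}$. The gradient is $\frac1n\sum_lX_l^\top h_l(X_l\theta)$, where $h_l$ and its derivative are bounded by a fixed polynomial in the norm of the argument. Let $\theta_j$ be the iterates, and let $\theta_j^{-i}$ be the iterates with summand $i$ deleted.

Write $Z\prec Z'$ if $Z\le n^{o(1)}Z'$ with probability $1-n^{-\omega(1)}$. The matrix $X$ of all $nT$ tokens has operator norm $\|X\|\prec\sqrt n$. We show by induction on $j$ that, for all $i$,
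$$\|\theta_j^{-i}\|\prec1,\qquad\|\theta_j-\theta_j^{-i}\|\prec n^{-1/2}.$$

This is trivial at $j=0$. Assume it at step $j$. Since $\theta_j^{-l}$ is independent of $X_l$, we have $\|X_l\theta_j^{-l}\|\prec1$. Hence $\|X_l\theta_j\|\prec1$ and $\|X_l\theta_j^{-i}\|\prec1$ for all $i,l$. Between these arguments, $h_l$ is bounded and Lipschitz with constants $\prec1$. Therefore $\|\theta_{j+1}^{-i}-\theta_j^{-i}\|\prec\|X\|/\sqrt n\prec1$, and
$$\|\theta_{j+1}-\theta_{j+1}^{-i}\|\prec(1+\|X\|^2/n)\|\theta_j-\theta_j^{-i}\|+\|X_i\|/n\prec n^{-1/2}.$$
This completes the induction. The iterate $\theta_j^{-i}$ is the same for $S$ and $S^{(i)}$. So $Q=q/\max\{1,\|q\|\}$ has $\operatorname{sens}\le n^{-1/2+o(1)}$. $\square$

**Proposition 9.** W.h.p. the signal vectors are the only repeated tokens, and a majority vote recovers their labels. Let $G\in\mathbb R^{n\times D}$ have rows $L^{-1/2}\sum_t\xi_{it}$, and let $h$ be the minimum-norm solution of $Gh=(y_i-\tilde y_i)_i$. Output
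$$p=0,\qquad v=(\mu_1-\mu_2)/\rho^2+h/\sqrt L.$$
Then $Tf(X_i;v,p)=y_i$ for all $i$. W.h.p. the smallest singular value of $G$ is at least $\sqrt D/4$, so $\|h\|^2\le64|\mathcal N|/D\le C/\kappa$. Hence $\operatorname{err}=\bar\Phi(1/\|h\|)\le e^{-c\kappa}$. The rule is stable with $Q=0$. $\square$

### A.3 Supplementary Lemmas

For a log-concave $g:\mathbb R^D\to(0,1]$, let $\pi_g$ be the law with density proportional to $g^2$ with respect to $N(0,I_D)$.

**Lemma 17.** If $z$ is the mean of $\pi_g$, then $\mathbb E_{\pi_g}e^{\langle\theta,\xi-z\rangle}\le e^{\|\theta\|^2/2}$ for all $\theta$.

Suppose further that $g=\min\{1,e^{j(\langle q,\xi\rangle-\Lambda)}\}$ with $j,\Lambda>0$. Then the mode of $\pi_g$ is $\vartheta q$, where $\vartheta=\min\{2j,\Lambda/\|q\|^2\}$. The coordinate $x$ along $q$, with mode $x_*$, satisfies $\mathbb E_{\pi_g}(x-x_*)^2\le1$. In particular, $\|z-\vartheta q\|\le1$.

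*Proof.* A law with log-concave density with respect to $N(0,I_D)$ has covariance at most $I_D$ [BL76]. This applies to every exponential tilt of $\pi_g$. So the log moment generating function has Hessian at most $I_D$, which gives the first claim.

In the special case, $\pi_g$ is a product of a standard Gaussian orthogonal to $q$ and a density proportional to $e^{-U}$ along $q$, where
$$U(x)=x^2/2-2j\min\{0,\|q\|x-\Lambda\}.$$
Minimizing $U$ gives the mode. Strong convexity gives $(x-x_*)^2\le(x-x_*)U'(x)$, and the right side has mean $1$ by integration by parts. $\square$

**Lemma 18.** Let $g_1,\dots,g_k:\mathbb R^D\to(0,1]$ be log-concave, and let $z_a$ be the mean of $\pi_a=\pi_{g_a}$. Let $\alpha\ge1$, $0<\alpha_a\le\alpha$ and $\|\theta_a\|\le1$. Suppose that, for all $a$ and $r>0$,
$$|\phi_a(\xi)|\le\alpha_ag_a(\xi)\big(1+|\langle\theta_a,\xi-z_a\rangle|\big),\qquad\#\{a'\ne a:\|z_a-z_{a'}\|\le r\}\le\frac r{1000\alpha}.$$
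Then, for $\xi\sim N(0,I_D)$,
$$\log\mathbb E\exp\sum_a(\phi_a-\mathbb E\phi_a)\le\sum_a\Big(\mathbb E(e^{\phi_a}-1-\phi_a)+\alpha_a^2\,\mathbb Eg_a^2\Big).$$

*Proof.* Put $\ell_a=1+|\langle\theta_a,\xi-z_a\rangle|$, $h_a=e^{\phi_a}-1$ and $\sigma_a^2=\alpha_a^2\mathbb Eg_a^2$. Then $1+|h_a|\le e^{\alpha\ell_a}$ and $|h_a|\le\alpha_ag_ae^{2\alpha\ell_a}$.

Expand $\prod_a(1+h_a)$ over subsets. Assign each subset of size at least two to a pair $\{a,a'\}$ in it that maximizes $r=\|z_a-z_{a'}\|$. The subset is contained in the set $\mathcal B$ of indices whose means lie within $r$ of both $z_a$ and $z_{a'}$. By separation, $r\ge1000\alpha$ and $|\mathcal B|\le r/(500\alpha)$. The terms assigned to the pair have total absolute value at most
$$\alpha_a\alpha_{a'}g_ag_{a'}e^Z,\qquad Z=2\alpha\sum_{l\in\mathcal B}\ell_l.$$

Let $s=8\alpha|\mathcal B|\le0.016r$. By convexity and Lemma 17,
$$\mathbb E_{\pi_a}e^{4Z}\le\max_{l\in\mathcal B}\mathbb E_{\pi_a}e^{s\ell_l}\le2e^{s(1+r)+s^2/2}\le2e^{r^2/50}.$$
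Let $\mathcal H$ be the halfspace of points closer to $z_{a'}$ than to $z_a$. Lemma 17 gives $\pi_a(\mathcal H)\le e^{-r^2/8}$. Two applications of Cauchy–Schwarz yield
$$\alpha_a\alpha_{a'}\mathbb E[g_ag_{a'}e^Z\mathbf 1_{\mathcal H}]\le\sigma_a\sigma_{a'}\big(\mathbb E_{\pi_a}e^{4Z}\cdot\pi_a(\mathcal H)\big)^{1/4}.$$
The other halfspace is symmetric. So the pair contributes at most $3\sigma_a\sigma_{a'}e^{-r^2/40}$ in expectation.

The $j$-th nearest other mean to $z_a$ is at distance at least $1000j$. Using $2\sigma_a\sigma_{a'}\le\sigma_a^2+\sigma_{a'}^2$, all pairs together contribute at most $\sum_a\sigma_a^2$. Hence
$$\mathbb Ee^{\sum_a\phi_a}\le1+\sum_a\mathbb Eh_a+\sum_a\sigma_a^2.$$
Take logarithms, use $\log(1+x)\le x$, and subtract $\sum_a\mathbb E\phi_a$. $\square$
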